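# Does Gradient Descent Collapse Subclasses? Dimension-Free Dynamics and a Sharp Threshold for Class Collapse in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive learning can erase the differences between subclasses of a class. Xue et al. (2023) proved that the minimum norm minimizer of the supervised spectral contrastive loss exhibits this *class collapse* at test time. They conjectured that (stochastic) gradient descent does too. We prove the conjecture in their model. Gradient descent (GD) with a constant step size and small initialization scale $\alpha$ permanently unlearns the subclass feature within $O(\log(1/\alpha))$ steps. This order is optimal, and the implied constant is independent of the sample size, dimension and condition number. SGD with a sufficiently small constant step size also collapses. The main tool is a global convergence theorem for arbitrary bounded datasets with linearly realizable labels, proved by showing that GD expands volume near saddle points. We also compute the residual subclass alignment exactly, which improves the known bound quadratically. Finally, we determine the test accuracy of the best subclass probe after training, and so obtain a necessary and sufficient condition for it to fall to chance.

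## 1. Introduction

Supervised contrastive learning (CL) pulls together the representations of examples with the same label (Khosla et al., 2020). In doing so it may merge subclasses that a downstream task needs to separate (Graf et al., 2021; Chen et al., 2022).

Xue et al. (2023) studied this at test time, for a linear encoder $W$ and a subclass feature $v_2$. Some global minimizers of the loss retain $v_2$. Their main class collapse result (Theorems 4.4 and 4.7) is that a minimum norm minimizer $W^{**}$ does not. It satisfies $\|W^{**}v_2\|=O(\sqrt\epsilon)$, where $\epsilon$ is the noise variance divided by the sample size, and $W^{**}v_2=0$ when the subclass feature has mean $\mu=0$.

For the training algorithm, they prove that GD *learns* $v_2$ early on. That (S)GD later unlearns it is their conjecture (Section 4.3), supported by experiments. A proof faces three obstacles. The covariance matrices driving the dynamics do not commute when $\mu\ne0$. The condition number is of order $1/\epsilon$. The trajectory also passes near saddle points on its way to degenerate minima.

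Table 1 compares our results with theirs.

*Table 1. Summary of results.*

| Question | Xue et al. (2023) | This paper |
|---|---|---|
| Does (S)GD collapse? | Conjectured | Yes (Thms 4.2, 4.4, 4.6) |
| When does GD collapse? | Open | After $\Theta(\log(1/\alpha))$ steps (Thm 4.4) |
| Alignment of $W^{**}$ with $v_2$ | $O(\sqrt\epsilon)$ | Exact, of order $\lvert\mu\rvert\epsilon$ (Thm 4.3) |
| Data | Two balanced classes, orthogonal features | Bounded realizable data (Thms 4.2, 4.5) |
| Subclass probe accuracy | $1/2$ for $W^{**}$ when $\mu=0$ | Asymptotically exact for (S)GD (Thm 5.1) |

**Class Collapse under (S)GD.** We identify the limit of training and bound the subclass alignment of GD at all times after a logarithmic burn-in. The rate needs the embedding dimension to exceed a constant. Convergence itself holds for every embedding dimension $p\ge2$.

**Dimension-Free Convergence on General Data.** Near a saddle, each GD step increases log-volume by an amount proportional to $p$. We show that the total increase available to a Gaussian initialization is also proportional to $p$. Comparing the two bounds the time spent near saddles, with no eigengap, isometry property or added noise.

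**A Threshold for Subclass Recovery.** Small alignment need not defeat a probe, since a probe can rescale. We show that the outcome depends on one explicit signal-to-noise ratio, and that the minimum norm minimizer can mispredict it in either direction.

## 2. Related Work

**Class Collapse in Supervised CL.** Graf et al. (2021) prove collapse of optimal training representations, and Chen et al. (2022) study its effect on transfer. The closest work is Xue et al. (2023). We take from them the data model, the supervised form of the spectral loss of HaoChen et al. (2021), and its reformulation as matrix factorization. They also observed that $v_2$ has a small component outside the span of the training data.

**Dynamics of Matrix Factorization.** Gunasekar et al. (2017) prove a minimum norm bias for commuting measurements, and Li et al. (2021) show that it can fail in general. The rates of Li et al. (2018) and Stöger and Soltanolkotabi (2021) assume restricted isometry and small initialization. Xiong et al. (2024) show that overparameterization makes convergence sublinear. Simon et al. (2023) solve a linear Barlow Twins model from aligned initialization. Chapman et al. (2024) show that a generalized eigenvalue objective of our form has no spurious local minima. These results do not give a condition-free rate for the present loss.

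**Escaping Saddle Points.** GD almost surely avoids strict saddles (Lee et al., 2019), but may take exponentially long to do so (Du et al., 2017). Our qualitative Theorem 4.2 follows the standard route through Lee et al., as Li et al. (2021) do for gradient flow. Volume arguments appear in Jin et al. (2017) for perturbed GD, and in Cheung and Piliouras (2019) for zero-sum games. The new element here is a dimension-free volume comparison along an entire unperturbed trajectory. Stopping-time analyses of SGD near a manifold of minima appear in Fehrman et al. (2020) and Liu et al. (2023). We adapt that approach to degenerate minima.

**Structure within Collapsed Classes.** Yang et al. (2023) recover fine labels from apparently collapsed representations, and prove a separability result for a one-hidden-layer network. Gilboa and Gur-Ari (2019) observe that width helps recover fine labels. Theorem 5.1 quantifies both effects for linear supervised CL.

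## 3. Problem Formulation

### 3.1 Data distribution and augmentation

The *subclass model* is that of Xue et al., with the encoder's bias absorbed into a constant coordinate. Let $v_0,\dots,v_d$ be an orthonormal basis. An example is
$$x=v_0+y\phi_1v_1+(y_{\rm sub}\phi_2+\mu)v_2+\rho\phi_kv_k+\sigma v_j .$$
The signs $y,y_{\rm sub},\rho$ and the indices $k\in\{3,\dots,K\}$ and $j\in\{1,\dots,d\}$ are independent and uniform. The class is $y$ and the subclass is $y_{\rm sub}$.

There are $n$ original examples, among which all values of $(y,y_{\rm sub},k,\rho)$ occur equally often. Each is augmented $m$ times by redrawing $j$. Put
$$N=mn,\qquad \epsilon=\sigma^2/N .$$
With probability $1-O(N^2/d)$, the $N$ noise indices are distinct and exceed $K$. As Xue et al. do, we work on this event throughout.

We assume that $\phi_1,\phi_2$ are bounded below by a positive constant, that $\sigma>0$, and that $\sigma$, $|\mu|$ and all $|\phi_a|$ are bounded above by a constant.

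### 3.2 General datasets

For inputs $x_1,\dots,x_N$ in $r$ classes, let
$$A=[x_1\cdots x_N]/\sqrt N,\qquad M=AA^\top,\qquad G=A^\top A .$$
Let $P$ be the orthogonal projector onto the span of the inputs, and let $P^\perp=I-P$. Let the columns of $J\in\mathbb R^{N\times r}$ be an orthonormal basis of the vectors that are constant on each class, and put $\Pi=JJ^\top$.

**Definition 3.1 (Regular dataset).** For $B\ge1$, a dataset is *$B$-regular* if $r\le B$, every $\|x_i\|\le B$, and $A^\top U=J$ for some $U$ with $\|U\|_F\le B$.

The subclass model is regular with constant $B$ (Appendix B.2). The letters $c,C$ denote positive constants that may change from line to line. They depend only on $B$ and, in the subclass model, on the bounds in Section 3.1.

### 3.3 Linear model and loss function

For $W$ with $p$ rows, define
$$L(W)=\|A^\top W^\top WA-\Pi\|_F^2=\frac1{N^2}\sum_{i,j}\ell_{ij}(W),\qquad \ell_{ij}=\big(\langle Wx_i,Wx_j\rangle-N\Pi_{ij}\big)^2 .$$
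In the subclass model $N\Pi_{ij}=2\cdot\mathbf 1[y_i=y_j]$, so $L$ is the loss $\mathcal L_{\rm SCL}$ of Xue et al. plus $2$.

### 3.4 Training algorithms

Unless stated otherwise, $W_0$ has independent $\mathcal N(0,s^2)$ entries, and $\alpha=s\sqrt p$. In the notation of Xue et al., $s=\sigma_0/\sqrt d$, and their dynamical result assumes $\alpha=o(1)$.

GD is the iteration $W_{t+1}=W_t-\eta\nabla L(W_t)$. We write $\tau=\eta t$.

SGD replaces $L$ at step $t$ by $\sum_{ij}\omega^t_{ij}\ell_{ij}$. The $\omega^t$ are random probability vectors, independent of each other and of $W_0$, with $\mathbb E\omega^t_{ij}=N^{-2}$. Examples are a single random pair, and all pairs of distinct positions in an i.i.d. minibatch.

## 4. (S)GD Provably Causes Class Collapse

### 4.1 Which Minimizer Does GD Find?

**Definition 4.1 (Anchored minimizer).** An *anchored minimizer* is a matrix $W^{**}+W_0P^\perp$, where $W^{**}$ is a global minimizer of $L$ of minimum Frobenius norm.

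**Theorem 4.2 (Implicit bias at every scale).** *Consider a $B$-regular dataset. Let $p\ge r$, $\Lambda\ge1$ and $\eta\le[128B^2(1+\sqrt\Lambda)]^{-1}$. From every $W_0$ with $L(W_0)<\Lambda$, GD converges to a matrix that maps each training class to a point. For almost every such $W_0$, the limit is an anchored minimizer.*

The two parts of an anchored minimizer act on $v_2$ as follows.

**Theorem 4.3 (Exact residual alignment).** *In the subclass model, let $p\ge2$ and $\Delta=(1+\epsilon)(\phi_2^2+\epsilon)+\mu^2\epsilon$. Every minimum norm minimizer satisfies*
$$\|W^{**}v_2\|=|\mu|\epsilon/\Delta .$$
*Conditionally on GD or SGD converging to an anchored minimizer $W_\infty$,*
$$W_\infty v_2=\frac{\mu\epsilon}{\Delta}\,z_0+s\sqrt{\frac{\epsilon(1+\epsilon)}{\Delta}}\;\gamma, \tag{1}$$
*where $z_0$ is a unit vector and $\gamma\sim\mathcal N(0,I_p)$ is independent of $z_0$.*

Thus the bound $O(\sqrt\epsilon)$ of Xue et al. improves to $\Theta(|\mu|\epsilon)$. Both theorems are proved in Appendix B.

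### 4.2 How Fast Are Subclasses Unlearned?

The following is our main result.

**Theorem 4.4 (GD $\Rightarrow$ class collapse).** *In the subclass model, let $\alpha\le1$, $p\ge C$ and $\eta\le c$. With probability at least $1-Ce^{-p}$, GD converges to an anchored minimizer, and for all $t$ with $\tau\ge C\log(2/\alpha)$,*
$$L(W_t)\le C\Big(\frac1{\tau^2}+\frac{\alpha^2}{1+\tau/N}\Big), \tag{2}$$
$$\|W_tv_2\|\le C\Big(\frac1{\sqrt\tau}+\frac{\sqrt\alpha}{(1+\tau/N)^{1/4}}+|\mu|\epsilon+\alpha\sqrt\epsilon\Big). \tag{3}$$
*On the same event, $\|W_tv_2\|\le C\alpha e^{C\tau}$ for all $t\ge0$.*

The proof is in Appendix D. When $\alpha,\epsilon=o(1)$, the alignment is $o(1)$ at every step after $O(\eta^{-1}\log(1/\alpha))$.

**The Burn-In Has Optimal Order.** Suppose $\alpha,\sigma=o(1)$, and $\mu$ is a nonzero constant with $1+\mu^2>\phi_1^2$. Theorem 4.5 of Xue et al. states that some iterate then has $\|W_tv_2\|=\Omega(1)$, with probability $1-O(N^2/d+1/\mathrm{poly}(p))$. By our last bound, that iterate has $\tau=\Omega(\log(1/\alpha))$. Permanent collapse therefore cannot begin at a time of smaller order.

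### 4.3 Volume Expansion Gives Dimension-Free Convergence

Theorem 4.4 rests on a result that does not use the subclass model.

**Theorem 4.5 (Convergence on general data).** *Consider a $B$-regular dataset, and let $\alpha\le1$ and $\eta\le c$. Fix $t$ with $\tau\ge1$, and an orthogonal projector $Q$ of rank $d_Q$ that commutes with $M$. Put $\chi=\|U^\top(I-Q)A\|_F$. With probability at least $1-Ce^{-p}$, GD satisfies*
$$L(W_t)\le C\Big(\frac{d_Q\log(2+\tau/\alpha)}{\tau}+\frac{\chi^2}{\alpha^2}+\tau^{-1/3}+p^{-1/2}\Big). \tag{4}$$
*A suitable choice of $Q$ always gives*
$$L(W_t)\le C\Big(\frac{\log(2+\tau/\alpha)}{\alpha\sqrt\tau}+\tau^{-1/3}+p^{-1/2}\Big). \tag{5}$$
*Let $\hat S=A(I-\Pi)A^\top$ be the within-class covariance of the training data. For any fixed $S\succeq0$ with $\operatorname{Tr}S\le B^2$, with probability at least $1-Ce^{-p}$,*
$$\|W_tSW_t^\top\|\le\sqrt{L(W_t)}+C\big(\tau\|S-\hat S\|+1/p\big). \tag{6}$$

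For $\alpha=1$, any fixed accuracy is reached with a width and a number of steps that depend only on $B$ and that accuracy. Taking $S$ to be the test within-class covariance, (6) transfers collapse to test data whenever $\hat S$ is close to $S$.

The proof, in Appendix C, uses a special property of this loss: for large $p$, the *trace* of the Hessian is at most $-cp$ at every saddle. A trajectory that lingers near saddles therefore has a large Jacobian determinant. A change of variables shows that few initializations can have one.

### 4.4 SGD Also Collapses

**Theorem 4.6 (SGD $\Rightarrow$ class collapse).** *The following hold for SGD with a constant step size.*

1. *Fix an instance of the subclass model, $p\ge2$ and any $\alpha>0$. The probability of converging to an anchored minimizer tends to $1$ as $\eta\to0$.*
2. *In the subclass model, suppose $\alpha,\epsilon\to0$, $p\to\infty$ and $\eta\le\alpha^C\epsilon^3$. With probability $1-o(1)$, SGD converges to an anchored minimizer and*
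$$\sup_{\tau\ge C\log(2/\alpha)}\|W_tv_2\|=o(1).$$
3. *In the setting of Theorem 4.5, suppose $p\ge2\log N$ and $\eta\le c\theta^3e^{-C\tau}$, where $\theta\in(0,1)$. Then (4) holds with an extra additive $\theta$, with probability at least $1-\theta-Ce^{-p/2}$.*

The proof is in Appendix E.

## 5. Width and Initialization Decide Whether a Probe Recovers the Subclass

Define the best test accuracy of an affine probe as
$$\operatorname{Acc}(W)=\sup_{\beta,\beta_0}\Pr\big[y_{\rm sub}(\beta^\top Wx+\beta_0)>0\big].$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 5.1 (Exact probe accuracy).** *In the subclass model, suppose $N\to\infty$, $K=o(N)$, $p\ge2$ and $N^2+p=o(d)$. Conditionally on GD or SGD converging to an anchored minimizer $W_\infty$,*
$$\operatorname{Acc}(W_\infty)-\Phi(\Gamma)\to0\ \text{ in probability},\qquad \Gamma^2=\frac pN+\frac{\mu^2\sigma^2}{\phi_2^2N^2s^2}.$$
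*If $\Gamma\to0$, all probes with $\beta\ne0$ have accuracy $1/2+o(1)$, uniformly and with probability $1-o(1)$. In contrast, $\operatorname{Acc}(W^{**})\ge1-(N+K)/d$ whenever $\mu\neq0$.*

The proof is in Appendix F. The best probe falls to chance exactly when
$$p=o(N)\qquad\text{and}\qquad |\mu|\sigma/N=o(s).$$
For $\mu\ne0$, training then hides a subclass that the minimum norm minimizer reveals almost perfectly. The reverse also occurs. If $\mu=0$ and $p\gg N$, then $W^{**}v_2=0$, yet the trained encoder admits an almost perfect probe.

## 6. Discussion

**The Role of Simplicity Bias.** On the span of the training data, the limit agrees with a minimum norm minimizer. Off that span it keeps its initialization. This untrained part carries a weak copy of the subclass feature, and it also passes test noise into the embedding. Theorem 5.1 measures the balance between the remaining signal and this noise.

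**Limitations.** The results concern linear encoders and the supervised spectral loss, and do not address feature suppression in unsupervised CL. The all-time SGD guarantee uses a polynomially small step size. We claim optimality for the order of the burn-in, but not for the exponents in (2)–(5).

## 7. Conclusion

Class collapse in the model of Xue et al. is a provable consequence of training with (S)GD. Under GD it occurs in logarithmic time, despite a diverging condition number, and the convergence mechanism extends to all regular datasets. The subclass information left after training is governed by an explicit function of width, sample size and initialization.

## A. Preliminaries

### A.1 Notation and identities

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $A^+$ for the pseudoinverse. For a matrix $W$, define
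$$Z=WA,\quad \Sigma=ZZ^\top,\quad R=Z^\top Z-\Pi,\quad b=ZJ,\quad H=b^\top b,\quad E=Z(I-\Pi).$$
Thus $b$ encodes the class means, $E$ encodes the deviations from them, and $\Sigma=bb^\top+EE^\top$. Put
$$g=\tfrac14\nabla L=ZRA^\top,\qquad h=4\eta,\qquad F(W)=W-hg(W).$$
Using $A^\top U=J$, $RJ=Z^\top b-J$ and $R(I-\Pi)=Z^\top E$, direct multiplication gives
$$ZRJ=(\Sigma-I)b=gU,\qquad ZR(I-\Pi)=\Sigma E, \tag{7}$$
$$L=\|RJ\|_F^2+\|Z^\top E\|_F^2,\qquad \|RJ\|_F^2=\|H-I\|_F^2+\|b^\top E\|_F^2, \tag{8}$$
$$\|Z^\top E\|_F^2=\langle ZR,E\rangle=\langle g,W-bU^\top\rangle, \tag{9}$$
$$I-H=(RJ)^\top(RJ)-b^\top gU. \tag{10}$$
In particular, $\|E^\top E\|_F\le\|Z^\top E\|_F\le\sqrt L$. The derivative of $g$ is the symmetric operator
$$\mathrm Dg[X]=XARA^\top+\Sigma XM+(ZA^\top)X^\top(ZA^\top). \tag{11}$$

Each $\nabla\ell_{ij}$ depends only on $Z$ and has its rows in the span of the data. Hence, for both GD and SGD,
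$$W_t=Z_tA^++W_0P^\perp. \tag{12}$$
For Gaussian initialization, the whole sequence $(Z_t)$ is therefore independent of $W_0P^\perp$.

### A.2 Basic estimates

Fix $\Lambda\ge1$ and put
$$q^2=1+\sqrt\Lambda,\qquad \Omega=\{L<\Lambda\},\qquad \mathcal K=\{W:\|Z\|\le2q\}.$$
Assume $h\le(32B^2q^2)^{-1}$. Constants in the appendices may also depend on $\Lambda$. When $\alpha\le1$, we choose $\Lambda$ below as a function of $B$.

**Lemma A.1.** *On $\mathcal K$ we have $\|\mathrm Dg\|\le12B^2q^2$. The map $F$ sends $\Omega$ injectively into itself. On $\Omega$ it satisfies $\|\mathrm DF-I\|\le1/2$ and*
$$L(F(W))\le L(W)-3h\|g\|_F^2 .$$

*Proof.* On $\mathcal K$ we have $\|R\|\le\max\{\|Z\|^2,1\}\le4q^2$. Since $\|A\|_F\le B$, (11) gives the bound on $\mathrm Dg$. The set $\mathcal K$ is convex, so $hg$ is $\frac12$-Lipschitz there and $F$ is injective on it.

On $\Omega$ we have $\|Z\|\le q$ and $\|R\|\le q^2$. So $\|hgA\|\le hq^3B^2\le q$, and the segment from $W$ to $F(W)$ lies in $\mathcal K$. Taylor's formula shows that $L$ decreases by at least $(4h-24h^2B^2q^2)\|g\|_F^2\ge3h\|g\|_F^2$. ∎

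Summing the decreases and applying Cauchy–Schwarz, GD from $W_0\in\Omega$ satisfies
$$\sum_{j\ge0}h\|g_j\|_F^2\le C,\qquad \|W_t-W_0\|_F^2\le C\tau. \tag{13}$$
On $\Omega$, the norms $\|\Sigma\|_F$, $\|b\|_F$ and $\|g\|_F$ are at most $C$. Hence also $\operatorname{Tr}\Sigma\le C\sqrt p$.

**Lemma A.2.** *If $L\le1/2$, then*
$$\|RJ\|_F\le C\big(\|ZRJ\|_F+\|b^\top E\|_F\big)\le C\|ZR\|_F .$$

*Proof.* By (8), $H\succeq I/4$. Put $T=b^\top E$. The identity $H(H-I)=b^\top ZRJ-TT^\top$ and (8) give the first inequality. Next,
$$\langle T,b^\top\Sigma E\rangle=\langle T,HT+TE^\top E\rangle\ge\|T\|_F^2/4 .$$
So $\|T\|_F\le C\|\Sigma E\|_F\le C\|ZR\|_F$ by (7). ∎

**Lemma A.3.** *For a fixed matrix $T$, each of the following holds with probability at least $1-e^{-p}$:*
$$\|W_0T\|_F\le3\alpha\|T\|_F,\qquad \|W_0T\|\le\alpha\big(3\|T\|+\|T\|_F/\sqrt p\big).$$

*Proof.* The means are at most $\alpha\|T\|_F$ and $\alpha\|T\|+s\|T\|_F$, respectively (Halko et al., 2011, Proposition 10.1). Both norms are $s\|T\|$-Lipschitz functions of the standard Gaussian matrix $W_0/s$. By Gaussian concentration, each exceeds its mean by $s\|T\|\sqrt{2p}$ with probability at most $e^{-p}$. ∎

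When $\alpha\le1$, we always work on the event $\|Z_0\|_F\le3\alpha B$. On this event $W_0\in\Omega$ for $\Lambda=101B^4$.

## B. Limits of GD

### B.1 Proof of Theorem 4.2

Since $p\ge r$ and $A^\top U=J$, the minimum of $L$ is zero. It is attained exactly when $Z=b_*J^\top$ with $b_*^\top b_*=I_r$. The decomposition $W=ZA^++WP^\perp$ is orthogonal, and $\|b_*J^\top A^+\|_F$ does not depend on $b_*$. So the minimum norm minimizers are the matrices $b_*J^\top A^+$. By (12), any limit of (S)GD with zero loss is an anchored minimizer.

We use two published results.

- **Absil et al. (2005, Theorems 2.2 and 3.2).** For a real analytic $f$, every bounded gradient flow trajectory converges. So does every bounded sequence that satisfies $f(w_t)-f(w_{t+1})\ge a\|\nabla f(w_t)\|\|w_{t+1}-w_t\|$ for some $a>0$, and has $w_{t+1}=w_t$ whenever $f(w_{t+1})=f(w_t)$.
- **Lee et al. (2019, Theorem 2).** Consider a $C^1$ self-map of a manifold whose derivative is everywhere invertible. The points whose orbits converge to a fixed point where the derivative has an eigenvalue of modulus above $1$ form a null set.

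By Lemma A.1 and (12), the GD iterates are bounded and satisfy the descent conditions. They therefore converge to a point with $g=0$. At such a point, (9) gives $E=0$, so each training class is mapped to a point. Then (7) gives $H^2=H$. If $H=I$, the loss is zero.

Otherwise $\operatorname{rank}b<r\le p$. Choose unit vectors $a$ and $u$ with $a^\top b=0$ and $Hu=0$, and put $X=a(Uu)^\top$. Then $XA=a(Ju)^\top$ and $Z^\top X=0$, so (11) gives
$$\langle X,\mathrm Dg[X]\rangle=u^\top(H-I)u=-1 .$$
Thus $\mathrm DF$ has an eigenvalue above $1$. Applying the second result to $F:\Omega\to\Omega$ completes the proof. ∎

The same argument shows that gradient flow converges to a global minimizer from almost every $W_0$. Its trajectories are bounded, and its time-one map has an invertible derivative, equal to $\exp(-\nabla^2L)$ at a critical point.

### B.2 Proof of Theorem 4.3

In the subclass model, balance makes the following vectors of $\mathbb R^N$ orthonormal:
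$$e_0=\frac{\mathbf 1}{\sqrt N},\quad e_1=\frac{(y_i)_i}{\sqrt N},\quad e_2=\frac{(y_{{\rm sub},i})_i}{\sqrt N},\quad e_k=\sqrt{\frac{K-2}N}\,\big(\rho_i\mathbf 1[k_i=k]\big)_i .$$
Take $J=[e_0\ e_1]$ and write $z_a=Ze_a$. Put $\bar\phi_1=\phi_1$, and $\bar\phi_k=\phi_k/\sqrt{K-2}$ for $k\ge3$. Then
$$A^\top v_0=e_0,\qquad A^\top v_2=\mu e_0+\phi_2e_2,\qquad A^\top v_a=\bar\phi_ae_a\quad(a=1,3,\dots,K),$$
$$G=\sum_{a=0}^K(A^\top v_a)(A^\top v_a)^\top+\epsilon I .$$
The matrix $U=AG^{-1}J=P[v_0,\ v_1/\phi_1]$ shows that the model is regular.

The span of $e_0,e_2$ is invariant under $G$, which acts on it as
$$\begin{pmatrix}1+\mu^2+\epsilon&\mu\phi_2\\ \mu\phi_2&\phi_2^2+\epsilon\end{pmatrix}.$$
This block has determinant $\Delta$. Since $A^+=G^{-1}A^\top$ and $P=AA^+$, inverting it gives
$$A^+v_2=\frac{\mu\epsilon\,e_0+(1+\epsilon)\phi_2e_2}{\Delta},\qquad \|P^\perp v_2\|^2=\frac{\epsilon(1+\epsilon)}\Delta. \tag{14}$$
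Similarly, for $a=1,3,\dots,K$,
$$A^+v_a=\frac{\bar\phi_a}{\bar\phi_a^2+\epsilon}e_a,\qquad \|P^\perp v_a\|^2=\frac{\epsilon}{\bar\phi_a^2+\epsilon},\qquad v_a^\top P^\perp v_2=0. \tag{15}$$

At a global minimizer, $z_0,z_1$ are orthonormal and $z_a=0$ for $a\ge2$. So $W^{**}v_2=(\mu\epsilon/\Delta)z_0$. The event of convergence to an anchored minimizer depends only on $(Z_t)$, which is independent of $W_0P^\perp$. Equations (12) and (14) now give (1). ∎

## C. Convergence by Volume Expansion

### C.1 Lemmas

**Lemma C.1 (Volume expansion).** *If $h\le c$, then on $\Omega$,*
$$\log\det\mathrm DF\ge hp\Big(cL-C\|Z^\top E\|_F^2-C\|g\|_F^{2/3}-Cp^{-1/2}\Big).$$

*Proof.* Put $X=EA^\top$. By (7), $\Sigma X=g-gUJ^\top A^\top$, so $\|\Sigma X\|_F\le C\|g\|_F$. Also,
$$\|X\|_F^2=\langle A^\top,E^\top X\rangle\le B\|Z^\top X\|_F,\qquad \|Z^\top X\|_F^2=\langle X,\Sigma X\rangle\le C\|X\|_F\|g\|_F .$$
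Together these give $\|X\|_F^2+\|Z^\top X\|_F\le C\|g\|_F^{2/3}$.

Since $ZA^\top=bJ^\top A^\top+X$, we have
$$\operatorname{Tr}(RG)=\operatorname{Tr}\big((H-I)J^\top GJ\big)+2\langle\Pi A^\top,Z^\top X\rangle+\|X\|_F^2 .$$
The identity $U^\top AJ=I$ implies $J^\top GJ\succeq B^{-2}I$. Substituting (10), we obtain
$$\operatorname{Tr}(RG)\le-B^{-2}\|RJ\|_F^2+C\|g\|_F^{2/3}. \tag{16}$$

Taking the traces and Hilbert–Schmidt norms of the three operators in (11),
$$\operatorname{Tr}\mathrm Dg=p\operatorname{Tr}(RG)+\operatorname{Tr}\Sigma\operatorname{Tr}M+\|ZA^\top\|_F^2\le p\operatorname{Tr}(RG)+C\sqrt p,$$
$$\|\mathrm Dg\|_{\rm HS}\le\sqrt p\,\|ARA^\top\|_F+\|\Sigma\|_F\|M\|_F+\|ZA^\top\|_F^2\le C\big(\sqrt{pL}+1\big).$$
The eigenvalues of $h\,\mathrm Dg$ lie in $[-\frac12,\frac12]$, where $\log(1-x)\ge-x-x^2$. Therefore
$$\log\det\mathrm DF\ge-hp\operatorname{Tr}(RG)-Ch\sqrt p-Ch^2(pL+1).$$
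Insert (16) and $\|RJ\|_F^2=L-\|Z^\top E\|_F^2$. For $h\le c$, the term $Ch^2pL$ is at most half of $hpB^{-2}L$, and the lemma follows. ∎

**Lemma C.2 (Little growth outside $Q$).** *Let $Q$ and $\chi$ be as in Theorem 4.5. Put $Q'=I-Q$, $V=WQ'A$ and $\nu=\|Z^\top V\|_F$. On $\Omega$,*
$$\|F(W)Q'\|_F^2\le\|WQ'\|_F^2-\tfrac h2\nu^2+2h\chi^2 .$$

*Proof.* We have $g=(\Sigma W-bU^\top)M$, and $Q'$ commutes with $M$. With $Y=U^\top Q'A$, this gives
$$gQ'=Z(Z^\top V-JY)A^\top. \tag{17}$$
Hence
$$\langle WQ',gQ'\rangle=\langle Z^\top V,Z^\top V-JY\rangle\ge\tfrac12(\nu^2-\chi^2),\qquad \|gQ'\|_F^2\le2B^2q^2(\nu^2+\chi^2).$$
Expand $\|WQ'-hgQ'\|_F^2$ and use $2hB^2q^2\le1/16$. ∎

**Lemma C.3 (Average within-class variation).** *Let $\alpha\le1$ and fix $t$ with $\tau\ge1$. With probability at least $1-3e^{-p}$,*
$$\frac1t\sum_{j<t}\|Z_j^\top E_j\|_F^2\le C\big(\tau^{-1/3}+p^{-1/2}\big).$$

*Proof.* Let $P_\lambda$ project onto the eigenspaces of $M$ with eigenvalue above $\lambda=\tau^{-2/3}$. Its rank is at most $B^2/\lambda$. Put $\bar W=W_0(I-P_\lambda)$ and $\bar Z=\bar WA$. Then $\|\bar Z\|_F\le\|Z_0\|_F\le C$, and Lemma A.3 gives
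$$\|W_0-\bar W\|_F^2\le C\tau^{2/3},\qquad \|\bar Z\|\le C\big(\tau^{-1/3}+p^{-1/2}\big).$$
Telescoping $\|W_j-\bar W\|_F^2$ and using (13),
$$\frac1t\sum_{j<t}\langle g_j,W_j-\bar W\rangle\le\frac{\|W_0-\bar W\|_F^2+h^2\sum_j\|g_j\|_F^2}{2ht}\le C\tau^{-1/3}.$$
By (7),
$$\langle g,\bar W\rangle=\langle gU,\bar ZJ\rangle+\langle Z^\top E,Z^\top\bar Z\rangle\le C\|g\|_F+\tfrac12\|Z^\top E\|_F^2+\tfrac12\|Z^\top\bar Z\|_F^2 .$$
Here $\|Z^\top\bar Z\|_F^2\le\|\Sigma\|_F\|\bar Z\|\|\bar Z\|_F\le C\|\bar Z\|$. Combining this with (9),
$$\tfrac12\|Z^\top E\|_F^2\le\langle g,W-\bar W\rangle+C\|g\|_F+C\|\bar Z\| .$$
Average over $j<t$. By (13), the average of $\|g_j\|_F$ is at most $C\tau^{-1/2}$. ∎

### C.2 Proof of Theorem 4.5

Let $\mathcal J=\det\mathrm D(F^t)(W_0)=\prod_{j<t}\det\mathrm DF(W_j)$.

**Lower bound on $\mathcal J$.** The loss is nonincreasing. By (13) and Jensen's inequality, the average of $\|g_j\|_F^{2/3}$ over $j<t$ is at most $C\tau^{-1/3}$. Lemmas C.1 and C.3 therefore give
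$$\log\mathcal J\ge p\tau\big(cL(W_t)-C\tau^{-1/3}-Cp^{-1/2}\big). \tag{18}$$

**Upper bound on $\mathcal J$.** Let $\pi_0$ be the density of $W_0$. Let $\pi_1$ be the density of a matrix with independent rows $\mathcal N(0,s_1^2Q+s^2Q')$, where $s_1^2=2s^2+\tau/p$. Since $F^t$ is injective on $\Omega$,
$$\mathbb E\Big[\mathbf 1_\Omega(W_0)\frac{\pi_1(W_t)\,\mathcal J}{\pi_0(W_0)}\Big]=\int_{F^t(\Omega)}\pi_1\le1 .$$
By Markov's inequality, outside an event of probability $e^{-p}$, any $W_0\in\Omega$ satisfies
$$\log\mathcal J\le p+pd_Q\log\frac{s_1}s+\Big(\frac{\|W_tQ\|_F^2}{2s_1^2}-\frac{\|W_0Q\|_F^2}{2s^2}\Big)+\frac{\|W_tQ'\|_F^2-\|W_0Q'\|_F^2}{2s^2}.$$
By (13), $\|W_tQ\|_F^2\le2\|W_0Q\|_F^2+C\tau$. The choice of $s_1$ then bounds the bracket by $Cp$. Lemma C.2 bounds the last term by $Cp\tau\chi^2/\alpha^2$. Hence
$$\log\mathcal J\le Cp\big(1+d_Q\log(2+\tau/\alpha)+\tau\chi^2/\alpha^2\big).$$
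Comparing with (18) proves (4).

**Choice of $Q$.** Let $Q$ project onto the top $\lfloor\sqrt\tau/\alpha\rfloor$ eigenvectors of $M$. If this number reaches the input dimension, take $Q=I$, so that $\chi=0$. Otherwise
$$\chi^2=\operatorname{Tr}(U^\top Q'MU)\le\frac{B^4}{d_Q+1}\le\frac{B^4\alpha}{\sqrt\tau}.$$
This proves (5).

**Test data.** Put $T=|S-\hat S|^{1/2}$. Then $S\preceq\hat S+T^2$, $\|T\|^2=\|S-\hat S\|$ and $\|T\|_F^2\le2B^2$. Consequently,
$$\|W_tSW_t^\top\|\le\|E_tE_t^\top\|+2\|W_0T\|^2+2\|W_t-W_0\|_F^2\|T\|^2 .$$
Now (6) follows from (8), (13) and Lemma A.3. ∎

## D. Proof of Theorem 4.4

**Passing the saddles.** Let $\Pi_3$ project onto $\operatorname{span}(e_0,e_1,e_2)$, and let $Q$ project onto the range of $A\Pi_3$. Since $\Pi_3$ commutes with $G$, we have $QA=A\Pi_3$, and $Q$ commutes with $M$. The columns of $U=AG^{-1}J$ lie in the range of $Q$. So $d_Q=3$ and $\chi=0$.

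For $p\ge C$, (4) gives $L(W_{t_0})\le1/2$ at $t_0=\lceil C\eta^{-1}\log(2/\alpha)\rceil$. By Lemma A.3 and (14), we may also assume
$$\|W_0P\|_F^2\le9\alpha^2N,\qquad \|W_0P^\perp v_2\|\le C\alpha\sqrt\epsilon .$$
These events fail with total probability at most $Ce^{-p}$. The rest of the proof is deterministic. Write $L_j=L(W_j)$.

**A gradient inequality.** In the notation of Lemma C.2, $V=Z(I-\Pi_3)$ and $E=z_2e_2^\top+V$. The block of $G$ in Appendix B.2 has bounded trace and determinant at least $\phi_2^2$. Hence $G\succeq c\,e_2e_2^\top$, and
$$\|\Sigma z_2\|=\|ZRe_2\|\le C\|g\|_F .$$
Since $\Sigma\succeq z_2z_2^\top$,
$$\|z_2\|^4\le\|Z^\top z_2\|^2\le\|z_2\|\|\Sigma z_2\|. \tag{19}$$
It follows that $\|Z^\top z_2\|^2\le\|\Sigma z_2\|^{4/3}$, and so $\|Z^\top E\|_F^2\le C\|g\|_F^{4/3}+\nu^2$. Lemma A.2, (7) and (8) now give, for $j\ge t_0$,
$$L_j\le C\big(\|g_j\|_F^2+\|Z_j^\top E_j\|_F^2\big)\le C_1\big(\|g_j\|_F^{4/3}+\nu_j^2\big). \tag{20}$$

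**The remaining directions.** Since $\chi=0$, (17) gives $V_{j+1}=V_j-h\Sigma_jV_jG$. The operator $V\mapsto h\Sigma_jVG$ is symmetric with spectrum in $[0,1]$. So $\|V_j\|_F$ is nonincreasing, and $\nu_j^2\le C\alpha^2$.

Also, $W_jP^\perp$ is constant. Summing Lemma C.2 therefore gives
$$\sum_jh\nu_j^2\le2\|W_0P\|_F^2\le18\alpha^2N .$$

**The rate.** Fix $t\ge2t_0$, and put $\delta=C_2\alpha^2\min\{1,N/\tau\}$ with $C_2$ large. By the last two bounds, at most $t/4$ indices have $\nu_j^2>\delta$. So at least $t/4$ indices $j\in[t_0,t)$ have $\nu_j^2\le\delta$.

If $L_t\le2C_1\delta$, then (2) holds. Otherwise, (20) gives $\|g_j\|_F^2\ge cL_j^{3/2}$ at each of these indices. Lemma A.1 and the convexity of $x^{-1/2}$ then give
$$L_{j+1}^{-1/2}\ge L_j^{-1/2}+ch .$$
At all other indices $L_j^{-1/2}$ does not decrease. Hence $L_t\le C\tau^{-2}$, which proves (2). In particular $L_t\to0$, so the limit from Theorem 4.2 is an anchored minimizer.

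**The subclass feature.** By (12) and (14),
$$\|W_tv_2\|\le C\big(\|Z_te_2\|+|\mu|\epsilon\|Z_te_0\|+\alpha\sqrt\epsilon\big). \tag{21}$$
By (8) and (19), $\|Z_te_2\|\le L_t^{1/4}$, and $\|Z_te_0\|\le C$. This proves (3).

Finally, $Z_{j+1}=Z_j(I-hR_jG)$ gives $\|Z_t\|_F\le C\alpha e^{C\tau}$. With (21), this proves the last claim. ∎

## E. Stochastic Gradient Descent

Let $\hat g=\frac14\sum_{ij}\omega_{ij}\nabla\ell_{ij}$, so that $\mathbb E\hat g=g$. Since $\nabla\ell_{ij}=2NR_{ij}W(x_ix_j^\top+x_jx_i^\top)$, Jensen's inequality gives
$$\mathbb E\|\hat g\|_F^2\le B^2L\max_i\|Wx_i\|^2,\qquad \|\hat g\|_F^2\le B^2N^2L\max_i\|Wx_i\|^2. \tag{22}$$
Note also that $\max_i\|Wx_i\|^2\le N\|Z\|^2$.

### E.1 Lemmas

**Lemma E.1 (Tracking).** *Run GD $(W_j)$ and SGD $(\hat W_j)$ from the same $W_0\in\Omega$. Let $\kappa=1+\max_i\|W_0x_i\|^2$, $0<\zeta\le1/B$ and $\tau\ge1$. With probability at least $1-C\kappa\eta e^{C\tau}/\zeta^2$,*
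$$\|\hat W_t-W_t\|_F\le\zeta,\qquad L(\hat W_t)\le L(W_t)+C\zeta .$$

*Proof.* Stop the process $X_j=\hat W_j-W_j$ when its Frobenius norm first exceeds $\zeta$. Before that time $\hat W_j\in\mathcal K$, where $\sqrt L$ is $4qB$-Lipschitz. So $L(\hat W_j)\le L(W_j)+C\zeta\le C$. Also $\max_i\|\hat W_jx_i\|^2\le C\kappa\tau$ by (13). Lemma A.1 and (22) give, conditionally on the past,
$$\mathbb E\|X_{j+1}\|_F^2\le(1+Ch)\|X_j\|_F^2+Ch^2\kappa\tau .$$
The stopped process thus has second moment at most $C\kappa\eta e^{C\tau}$ at time $t$. Apply Markov's inequality. ∎

**Lemma E.2 (Capture).** *Suppose $G\succeq\epsilon I$, $\eta\le c\epsilon^3$ and $0<\theta\le1/2$. Start SGD at a point with $L\le\theta^4$. With probability at least $1-2\theta$, every iterate has $L\le\theta$ and the iterates converge to a global minimizer.*

*Proof.* We use $\epsilon N\le\operatorname{Tr}G\le B^2$ throughout.

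*A Lyapunov function.* Put $A_w=A(I-\Pi)$ and $\psi(W)=\frac12\|WA_wA_w^+\|_F^2$. Then $\nabla\psi=EA_w^+$ and $\|A_w^+\|\le\epsilon^{-1/2}$.

Suppose $L\le1/2$. Lemma A.2 and $\|g\|_F^2\ge\epsilon\|ZR\|_F^2$ give $\|RJ\|_F^2\le C\epsilon^{-1}\|g\|_F^2$. Hence
$$\begin{aligned}\langle\nabla\psi,g\rangle&=\|Z^\top E\|_F^2+\langle Z^\top EA_w^+AJ,RJ\rangle\\&\ge\tfrac12\|Z^\top E\|_F^2-\tfrac{B^2}{2\epsilon}\|RJ\|_F^2\ \ge\ \tfrac12L-C\epsilon^{-2}\|g\|_F^2 .\end{aligned}$$
Moreover $\psi\le\epsilon^{-1}\|E\|_F^2\le\epsilon^{-1}\sqrt{NL}$. For a small constant $c_1$, the function $\Psi=L+c_1\epsilon^2\psi$ therefore satisfies
$$L\le\Psi\le2\sqrt L,\qquad \langle\nabla\Psi,g\rangle\ge c\epsilon^2L .$$

The Hessian of $\Psi$ has norm at most $C$ on $\mathcal K$. By (22), one SGD step from $\{L\le1/2\}$ has length at most $ChN^{3/2}$, so it stays in $\mathcal K$. Taylor's formula and (22) give, conditionally on the past,
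$$\mathbb E\Psi_{j+1}\le\Psi_j-ch\epsilon^2L_j+Ch^2NL_j\le\Psi_j-c'h\epsilon^2L_j. \tag{23}$$

*No escape.* Let $t_*$ be the first time at which $L>\theta$. Then $\Psi_{j\wedge t_*}$ is a nonnegative supermartingale whose initial value is at most $2\theta^2$. The maximal inequality gives $\Pr(t_*<\infty)\le2\theta$.

By Jensen's inequality, (23) and $\Psi\le2\sqrt L$, for $j<t_*$ we also have
$$\mathbb E\sqrt{\Psi_{j+1}}\le\sqrt{\Psi_j}-ch\epsilon^2L_j^{3/4},$$
again conditionally on the past. Summing,
$$\mathbb E\sum_{j<t_*}L_j^{3/4}<\infty. \tag{24}$$

*Convergence.* In this step, implied constants may depend on all parameters. Work in the affine space where $WP^\perp$ is fixed. The global minimizers in it form a compact smooth manifold $\mathcal M$, parametrized by $b_*$ as in Appendix B.1. Taking $b_*=bH^{-1/2}$ shows that $\operatorname{dist}(W,\mathcal M)=O(L^{1/4})$ when $L\le1/2$.

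Let $\mathrm{pr}$ be a smooth compactly supported map that agrees near $\mathcal M$ with the nearest-point projection. Take $W$ near $\mathcal M$, and put $W_*=\mathrm{pr}(W)$ and $Z_*=W_*A$. For every $X$ tangent to $\mathcal M$ at $W_*$, the matrix $Z_*^\top XA$ is antisymmetric. Since $R$ is symmetric, $Z_*RA^\top$ is normal to $\mathcal M$ at $W_*$, so $\mathrm D\,\mathrm{pr}(W_*)$ annihilates it. Hence
$$\|\mathrm D\,\mathrm{pr}(W)[g]\|_F=O\big(\|W-W_*\|_F\|R\|_F\big)=O(L^{3/4}).$$
By compactness, the bound $O(L^{3/4})$ extends to all of $\{L\le1/2\}$.

By (22) and Taylor's formula, the increments of $\mathrm{pr}(W_j)$ before $t_*$ have conditional mean $O(L_j^{3/4})$ and conditional variance $O(L_j)$. By (24), the drift is almost surely absolutely summable, and the stopped martingale part has bounded second moments. So $\mathrm{pr}(W_j)$ converges almost surely on $\{t_*=\infty\}$. There $L_j\to0$, so $W_j$ converges to a point of $\mathcal M$. ∎

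### E.2 Proof of Theorem 4.6

*Part 1.* Fix $\theta\le1/2$ and a point $W_0$ from which gradient flow converges to a global minimizer. By Appendix B.1, almost every $W_0$ qualifies. Choose $\tau_1\ge1$ at which the flow has loss below $\theta^4/2$.

As $\eta\to0$, the GD iterate at step $\lceil\tau_1/\eta\rceil$ tends to the flow at time $\tau_1$, by convergence of Euler's method. By Lemma E.1, the SGD iterate at that step has loss at most $\theta^4$ with probability $1-o(1)$. Lemma E.2 and (12) give convergence to an anchored minimizer with probability at least $1-2\theta-o(1)$. Since $\theta$ is arbitrary, dominated convergence over $W_0$ finishes the proof.

*Part 2.* Let $t_1=\lceil C\eta^{-1}\log(2/\alpha)\rceil$. By (2), GD has loss $o(1)$ at $t_1$, with probability $1-o(1)$. Apply Lemma E.1 with $\zeta=\alpha/B$ and $\kappa\le CN$. Its failure probability is at most $CN\eta\alpha^{-C}$. Since $N\epsilon^3\le B^6$, this is $o(1)$ when the exponent in the step size condition is large enough.

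Lemma E.2 now applies at time $t_1$ with some $\theta=o(1)$. The bounds (21) and $\|Ze_2\|\le L^{1/4}$ hold for SGD as well, and give the claim about $v_2$.

*Part 3.* By Lemma A.3 and a union bound, $\kappa\le C$ with probability at least $1-Ne^{-p}\ge1-e^{-p/2}$. Combine Theorem 4.5 with Lemma E.1, taking $\zeta=c\theta$. ∎

## F. Proof of Theorem 5.1

**Reduction to Gaussian test noise.** Call an index $j>K$ *fresh* if it is not a training noise index. A test example has a fresh index with probability $1-(N+K)/d$. For fresh $j$ we have $W_\infty v_j=W_0v_j$. Under the conditioning, these columns are independent $\mathcal N(0,s^2I_p)$ vectors, and they are independent of $W_\infty v_0,\dots,W_\infty v_K$.

For $d'$ i.i.d. points and a class of sets of VC dimension $v$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/d'}$ (Vershynin, 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^p$ have VC dimension $p+1=o(d)$. We may therefore replace the embedded test noise by an independent $\mathcal N(0,\sigma^2s^2I_p)$ vector. This changes all probe accuracies by $o(1)$ in probability, uniformly over probes.

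**The signal.** Put $w=\phi_2W_\infty v_2/(\sigma s)$ and $w'=(I-z_1z_1^\top)w$. Since $\epsilon\to0$, (1) gives
$$w=(1+o(1))\frac{\mu\sigma}{\phi_2Ns}\,z_0+(1+o(1))\frac{\gamma}{\sqrt N}.$$
The vector $\gamma$ is independent of $(z_0,z_1)$. Its projection onto their span has norm $O_P(1)$, and the remainder has norm $\sqrt p+O_P(1)$. So both $\|w\|$ and $\|w'\|$ equal $(1+o(1))\Gamma+O_P(N^{-1/2})$. It follows that $\Phi(\|w\|)$ and $\Phi(\|w'\|)$ both equal $\Phi(\Gamma)+o_P(1)$.

**Upper bound.** A probe with $\beta=0$ has accuracy at most $1/2$, so take $\|\beta\|=1$. Given $(y,k,\rho)$, the label $y_{\rm sub}$ is uniform. The conditional accuracy is
$$\tfrac12\big[\Phi(\beta^\top w+u)+\Phi(\beta^\top w-u)\big],$$
where
$$u=\frac{\beta_0+\beta^\top W_\infty(v_0+\mu v_2+y\phi_1v_1+\rho\phi_kv_k)}{\sigma s}.$$
Among intervals of a given length, the centered one has the largest Gaussian measure. The conditional accuracy therefore lies in $[\Phi(-\|w\|),\Phi(\|w\|)]$. This proves the upper bound and the claim for $\Gamma\to0$.

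**Lower bound.** Choose $\beta=w'/\|w'\|$ and $\beta_0=-\beta^\top W_\infty(v_0+\mu v_2)$. Then $\beta^\top w=\|w'\|$ and $\beta\perp z_1$.

For $a=1,3,\dots,K$, (15) gives $\beta^\top W_\infty v_a=\beta^\top W_0P^\perp v_a$. The Gaussian vector $W_0P^\perp v_a$ is independent of $\beta$, because $v_a^\top P^\perp v_2=0$. Hence
$$\mathbb E\Big(\frac{\phi_a\beta^\top W_\infty v_a}{\sigma s}\Big)^2=\frac{\phi_a^2}{N(\bar\phi_a^2+\epsilon)}\le\frac KN .$$
So $\mathbb E|u|\le2\sqrt{K/N}=o(1)$. Since $\Phi$ is Lipschitz, this probe has accuracy $\Phi(\|w'\|)+o_P(1)$.

**The minimum norm minimizer.** For fresh $j$ we have $W^{**}v_j=0$. By (14) and (15), every test example with a fresh index satisfies
$$z_0^\top W^{**}x=\text{const}+y_{\rm sub}\,\phi_2\mu\epsilon/\Delta .$$
If $\mu\ne0$, an affine probe classifies all these examples correctly. ∎
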